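\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\tilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{List-Decodable Mean Estimation with the Sharp Error Constant\\ via Iterative Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
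In list-decodable mean estimation, an $\alpha$-fraction of $n$ points in $\R^d$, where $\alpha<1/2$, come from a distribution with covariance at most $\sigma^2I$, and the rest are arbitrary. One seeks a short list that contains a good estimate of the mean. The best possible error was known to be of order $\sigma/\sqrt{\alpha}$. We show that in high dimensions it is exactly $\sigma\sqrt{(1-\alpha)/\alpha}$, and that it can be approached in nearly-linear time. For any fixed $\eps>0$ and any fixed confidence level, our algorithm uses $n=O(d/\alpha)$ points, runs in time $\tO(nd)$, and returns $O(1/\alpha)$ vectors, one of which has error at most $1+\eps$ times this value. Error $1-\eps$ times this value requires a list of size $\Omega(\eps d)$. We also determine the optimal high-probability error, up to a universal constant, for every list size $L\ge\lfloor1/\alpha\rfloor$: it is $\sigma/\sqrt{\alpha-1/(L+1)}$. Both algorithms rest on a reweighting procedure that finds a single affine map which moves every large subset of the data close to its own mean.
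\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

When most of a dataset can be trusted, its mean can be estimated robustly and efficiently in high dimensions~\cite{DKK+16,LRV16}. When only an $\alpha<1/2$ fraction can be trusted, the outliers may form several convincing copies of the inliers, and no single estimate can be reliable. List-decodable learning~\cite{BBV08,CSV17} deals with this by asking for a few candidates, one of which should be accurate. It covers the estimation of the components of a mixture, since each component can play the role of the inliers.

The basic problem in this model is mean estimation when the inliers have covariance at most $\sigma^2I$. Charikar, Steinhardt and Valiant~\cite{CSV17} gave the first polynomial-time algorithm, based on semidefinite programming. Diakonikolas, Kane and Stewart~\cite{DKS18} showed that the optimal error for lists of size $\poly(1/\alpha)$ is $\Theta(\sigma/\sqrt\alpha)$. Our starting point is the spectral multifilter of Diakonikolas, Kane and Kongsgaard~\cite{DKK20}. From $n=\Omega(d/\alpha)$ points it obtains error $O(\sigma\log(1/\alpha)/\sqrt\alpha)$ in time $\tO(n^2d/\alpha^2)$, with a list of size $O(1/\alpha^2)$ that can be pruned to $O(1/\alpha)$.

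Concurrent and later work improved these bounds. Error $O(\sigma/\sqrt\alpha)$ was obtained in time $\tO(nd)\cdot\poly(1/\alpha)$ in~\cite{CMY20}, and in time $\tO(nd/\alpha+\alpha^{-6})$ in~\cite{DKK+21}. The algorithm of~\cite{DKK+22} has error $O(\sigma\log(1/\alpha)/\sqrt\alpha)$ and runs in time $O(n^{1+\eps_0}d)$ for any fixed $\eps_0>0$.

In all of these results, including the information-theoretic ones, the error is determined at best up to a constant factor. Unlike a constant in the sample complexity, this factor cannot be reduced by collecting more data. This paper addresses two questions. \emph{What exactly is the smallest error achievable with a short list, and can a fast algorithm reach it? How does the error grow as the list size approaches its minimum?}

\subsection{Our Contributions}

We use the following model.

\begin{definition}[List-Decodable Mean Estimation]\label{def:model}
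Let $0<\alpha<1/2$, and let $D$ be an unknown distribution on $\R^d$ with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$. An adversary inspects $\lceil\alpha n\rceil$ independent samples from $D$ and adds arbitrary points, forming a multiset $T$ of size $n$. The algorithm receives $T$, $\alpha$, and bounds $0<\sigma_0\le\sigma\le\sigma_1$, and it returns a list of vectors. Its \emph{error} is the $\ell_2$-distance from $\mu$ to the closest vector in the list.
\end{definition}

The usual setting, in which $\sigma$ is known, is the case $\sigma_0=\sigma_1$. In our results, $\tO(\cdot)$ hides factors polynomial in $1/\eps$ and $\log(nd\sigma_1/(\alpha\delta\sigma_0))$, and $C$ is a sufficiently large universal constant.

\begin{theorem}[Main Algorithmic Result]\label{thm:sharp}
Let $\eps\in(0,1)$, $\delta\in(0,1/2)$ and $n\ge C(d+\log(1/\delta))/(\alpha\eps^6)$. There is an algorithm that runs in time $\tO(nd)$ and returns $O(\log(1/\delta)/(\alpha\eps))$ vectors whose error, with probability at least $1-\delta$, is at most
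\[
(1+\eps)\,\sigma\sqrt{\frac{1-\alpha}{\alpha}}\;.
\]
\end{theorem}

A list shorter than $\lfloor1/\alpha\rfloor$ cannot give any error bound with high probability, because $T$ may consist of $\lfloor 1/\alpha\rfloor$ distant point masses. Our second result covers every other list size.

\begin{theorem}[Every List Size]\label{thm:everyL}
Let $L\ge\lfloor1/\alpha\rfloor$ be an integer, let $\gamma=1-\frac{1}{\alpha(L+1)}>0$, let $\delta\in(0,1/2)$, and let $n\ge C(d+\log(1/\delta))/(\alpha\gamma^3)$. There is an algorithm that runs in time $\tO(nd+n/\alpha)$ and returns at most $L$ vectors whose error, with probability at least $1-\delta$, is
\[
O\left(\frac{\sigma}{\sqrt{\alpha-1/(L+1)}}\right).
\]
\end{theorem}

Neither error bound can be improved, even with unlimited time and data.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider any algorithm that knows $\alpha$ and $\sigma$ and returns at most $L$ vectors. Below, $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $d$ and in the algorithm.
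\begin{enumerate}[(i)]
\item For every $\eps\in(0,1)$, there is an instance on which its error is at most $(1-\eps)\sigma\sqrt{(1-\alpha)/\alpha}$ with probability at most $L/(\eps d)+o(1)$. Here the $o(1)$ term is also uniform in $L$.
\item If $L\ge\lfloor1/\alpha\rfloor$ and $d\ge8L$, there is an instance on which its error is at most $\sigma/(6\sqrt{\alpha-1/(L+1)})$ with probability at most $1-1/(L+1)+o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Theorems~\ref{thm:sharp} and~\ref{thm:lower}(i) identify a threshold at $\sigma\sqrt{(1-\alpha)/\alpha}$, for every $\alpha<1/2$. At any fixed factor above it, $O(1/\alpha)$ hypotheses suffice with probability $0.99$. At any fixed factor below it, the list must grow at least linearly with $d$. To our knowledge, this threshold was not previously known even for inefficient estimators. Compared with the main theorem of~\cite{DKK20}, we replace the factor $O(\log(1/\alpha))$ in the error by $1+\eps$, and we reduce the running time by a factor of about $n/\alpha^2$. For fixed $\eps$ and $\delta$, both the error and the running time also improve on the bounds of~\cite{CMY20,DKK+21,DKK+22}.

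Lists of nearly minimal size were already considered in~\cite{CSV17}, where size $\lfloor1/((1-\gamma)\alpha)\rfloor$ is obtained with error $O(\sigma\gamma^{-1}\sqrt{\log(2/\alpha)/\alpha})$. The error in Theorem~\ref{thm:everyL} is $O(\sigma/\sqrt{\gamma\alpha})$. This is the list-decoding analogue of the optimal rate $\sigma/\sqrt{\alpha-1/2}$ for a single estimate near the breakdown point~\cite{CSS24}. For identity-covariance Gaussians the picture is different: there, longer dimension-free lists give arbitrarily small error~\cite{CCKL25}.

We note three limitations. The list in Theorem~\ref{thm:sharp} grows with $1/\eps$ and $\log(1/\delta)$. The list in Theorem~\ref{thm:everyL} does not, but its error constant is not sharp. Finally, the factors hidden in $\tO(\cdot)$ are large, and we make no claim of practicality.

\paragraph{Application to Learning Mixture Models.}
The ratio $\sigma_1/\sigma_0$ affects only the running time, and only through its logarithm. Suppose that $T$ contains disjoint groups of at least $\alpha n$ samples from distributions $D_1,D_2,\dots$, where $D_i$ has covariance at most $s_i^2I$ for an unknown $s_i\in[\sigma_0,\sigma_1]$. Apply Theorem~\ref{thm:sharp} with failure probability $\alpha\delta$ and take a union bound. The resulting list estimates the mean of every $D_i$ to within $(1+\eps)s_i\sqrt{(1-\alpha)/\alpha}$. In~\cite{DKLP23}, components of different scales are handled by running a list decoder once for each candidate scale and then pruning.

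\paragraph{Technical Overview.}
Filtering algorithms typically lose constant factors in three places. They discard some of the inliers, they stop at a variance threshold that is a large constant, and they merge hypotheses by the triangle inequality. We avoid these steps by computing a \emph{denoiser}. This is an affine map $c$ such that every $S\subseteq T$ with $|S|\ge\alpha n$ satisfies
\[
\E_{x\in S}\norm{c(x)-\mu(S)}_2^2\le(1+O(\eps))\,\frac{1-\alpha}{\alpha}\,\norm{\Cov[S]}_2\;,
\]
provided that $\norm{\Cov[S]}_2\ge\sigma_0^2$. We call the left side the \emph{risk} of $c$ on $S$. Our list consists of the images under $c$ of a few random points of $T$.

To find $c$, we keep a penalty $u(x)>0$ for each point and give the point weight $w(x)=1/u(x)$. Let $\mu_w$ be the weighted mean and let $\Gamma=\E_T[w(x)(x-\mu_w)(x-\mu_w)^\top]$. Consider the shrinkage map $x\mapsto\mu_w+A(x-\mu_w)$ with $A=(I-\Gamma^{-1})_+$, and the score
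\[
\tau(x)=1/\E_T[w]+(x-\mu_w)^\top(A-A^2)(x-\mu_w)\;.
\]
The score is chosen to complement the risk. If $\Cov[S]\preceq\sigma^2I$, then adding the two and applying Cauchy--Schwarz once gives
\begin{equation}\label{eq:overview}
\text{(risk on $S$)}+\E_S[\tau]\le\sigma^2\tr A+\E_S[u]/\alpha\;.
\end{equation}
In each iteration we move $u$ a small step towards roughly $\alpha\tau$. The terms $\E_S[u]/\alpha-\E_S[\tau]$ then telescope, so the average risk is essentially at most $\sigma^2$ times the average of $\tr A$. Moreover, $\tau$ is the gradient of a potential function of the weights. This potential shows that the average of $1+\tr A$ is essentially at most $1/\alpha$. By convexity, the average of the shrinkage maps has risk about $\sigma^2(1/\alpha-1)$. The update never refers to $S$ or $\sigma$, which is why one map works for all subsets and all scales.

The actual algorithm replaces $(1-1/\lambda)_+$ by a rational function. This controls the second-order change of the potential, and it reduces each iteration to solving linear systems. The bound on $\tr A$ implies that $\Gamma$ has only $\tO(1/\alpha)$ large eigenvalues, so these systems can be preconditioned cheaply.

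\paragraph{Relation to Earlier Techniques.}
Assigning an estimate to every data point goes back to~\cite{CSV17}. The closest algorithm to ours is SIFT~\cite{DKK+21}. It filters with whitened scores, uses random data points inside an $O(1/\alpha)$-dimensional subspace, and uses the weighted mean outside that subspace. In our terms, its matrix $A$ is a projection. Matrix shrinkage is classical in empirical Bayes estimation~\cite{EM72}. Our update is a damped and thresholded variant of Tyler's iteration~\cite{Tyl87}; related scalings are used for robust subspace recovery in~\cite{HM13}. Spectral potentials and sketched scores appear in~\cite{DHL19,DKK+22}. Our implementation combines leverage score sampling~\cite{SS11} with low-rank preconditioning, as in~\cite{GOS16}. The new ingredients are the denoising guarantee, inequality~\eqref{eq:overview}, and its combination with the potential.

\section{Preliminaries}\label{sec:prelims}

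\paragraph{Notation.}
All sets of points are multisets. For a set $S$, we write $\E_S$ for the average over $x\in S$, and $\mu(S)$ and $\Cov[S]$ for the mean and covariance of the uniform distribution on $S$. For matrices, $\norm{\cdot}_2$ is the spectral norm, $\norm{\cdot}_F$ the Frobenius norm, $\preceq$ the Loewner order, and $M^+$ the pseudoinverse. We write $M\asymp M'$ if each matrix is at most a universal constant times the other. Scalar functions act on symmetric matrices through their eigenvalues. Running times count operations on real numbers, and we charge $O(ab\min(a,b))$ for the SVD of an $a\times b$ matrix.

We use four standard facts. The first is the usual chi-squared tail bound.

\begin{fact}\label{fact:jl}
Let $g_1,\dots,g_s\sim N(0,H)$ be independent, let $y$ be fixed, and let $0<\xi<1$. Then $\frac1s\sum_i(g_i\cdot y)^2\in(1\pm\xi)\,y^\top Hy$, except with probability $2e^{-s\xi^2/8}$.
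\end{fact}

\begin{fact}[Matrix Bernstein; see \cite{Tro12}]\label{fact:bern}
Let $a_1,\dots,a_s\in\R^d$ be i.i.d.\ with $\norm{a_i}_2^2\le b$ and $\E[a_ia_i^\top]\preceq I$, and let $0<\xi<1$. Then $\norm{\frac1s\sum_ia_ia_i^\top-\E[a_1a_1^\top]}_2\le\xi$, except with probability $2de^{-s\xi^2/(4b)}$.
\end{fact}

\begin{fact}[Simultaneous iteration; {\cite[Theorems 1 and 6]{MM15}}]\label{fact:svd}
Let $Y\in\R^{s\times d}$ and $r<d\le s$. In time $sdr\cdot\poly\log(s/\delta)$ one can find $Q\in\R^{s\times r}$ with orthonormal columns such that, with probability $1-\delta$, $\norm{(I-QQ^\top)Y}_2$ is at most $4$ times the $(r+1)$-st singular value of $Y$.
\end{fact}

The cited theorems give the factor $2$ with constant probability. For the form above, repeat $O(\log(1/\delta))$ times, estimate each residual norm within a factor of $2$ by power iteration, and keep the best run.

\begin{fact}[Daleckii--Krein; see {\cite[Section V.3]{Bha97}}]\label{fact:dk}
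Let $\phi$ be smooth on $(0,\infty)$ with $\phi'=h$. Let $\Gamma$ and $E$ be symmetric with $\Gamma+sE\succ0$, and let $f(s)=\tr\phi(\Gamma+sE)$. Then $f'(s)=\tr(h(\Gamma+sE)E)$ and
\[
f''(s)=\sum_{i,j}\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}\,E_{ij}^2\;.
\]
Here $E$ is written in an orthonormal eigenbasis of $\Gamma+sE$, the $\lambda_i$ are the eigenvalues, and the quotient means $h'(\lambda_i)$ when $\lambda_i=\lambda_j$.
\end{fact}

\section{Algorithm and Analysis}\label{sec:alg}

Section~\ref{sec:setup} states the denoising theorem and derives Theorem~\ref{thm:sharp} from it. Section~\ref{sec:step} analyzes a single reweighting step. Section~\ref{sec:main} iterates this step and proves the risk bound, and Section~\ref{sec:runtime} gives the fast implementation. Theorems~\ref{thm:everyL} and~\ref{thm:lower} are proved in Appendices~\ref{app:list} and~\ref{app:lower}.

\subsection{Setup and Main Theorem}\label{sec:setup}

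The following theorem makes no distributional assumption on $T$. In its statement and proof, $R$ takes the place of $\sigma_1$ in the $\tO$ notation.

\begin{theorem}[Main Theorem]\label{thm:denoise}
Let $0<\alpha\le1/2$, $0<\eps\le1/100$ and $0<\sigma_0\le R$. Let $T\subset\R^d$ consist of $n$ points and have diameter at most $R/2$. The algorithm \textsc{Learn-Denoiser} runs in time $\tO(nd+d^2/\alpha)$ and, with probability at least $1-\delta$, returns a representation of an affine map $c(x)=Bx+b$, with $B$ symmetric, that has the following properties.
\begin{enumerate}[(i)]
\item For every $S\subseteq T$ with $|S|\ge\alpha n$,
\begin{equation}\label{eq:denoise}
\E_S\norm{c(x)-\mu(S)}_2^2\le(1+21\eps)\,\frac{1-\alpha}{\alpha}\,\max\{\norm{\Cov[S]}_2,\sigma_0^2\}\;.
\end{equation}
\item For $\zeta\in(0,1/2)$, in time $\tO(d^2\log(1/\zeta))$ one can compute $c(x)$ to within $\zeta R$ for any $x\in T$, or $By$ to within $\zeta\norm{y}_2$ for any $y\in\R^d$.
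\end{enumerate}
\end{theorem}

The diameter assumption can be removed by closing large gaps in each coordinate.

\begin{corollary}\label{cor:nodiam}
Let $T$ be any set of $n$ points, let $0<\sigma_0\le\sigma_1$, and let $R=6n^{3/2}\sqrt d\,\sigma_1$. In time $O(nd\log n)$ one can replace each $x\in T$ by a point $x'$ so that $T'=\{x':x\in T\}$ has diameter at most $R/2$ and the following holds. If $c$ satisfies Theorem~\ref{thm:denoise}(i) for $T'$, then
\[
F(x)=c(x')+x-x'
\]
satisfies \eqref{eq:denoise}, in place of $c$, for every $S\subseteq T$ with $|S|\ge\alpha n$ and $\Cov[S]\preceq2\sigma_1^2I$.
\end{corollary}

\begin{proof}
Let $\Delta=3\sqrt n\,\sigma_1$. In each coordinate, sort the $n$ values and shorten to $\Delta$ every gap between consecutive values that exceeds $\Delta$. The resulting set has diameter at most $\sqrt d\,n\Delta=R/2$.

In each coordinate, the points of $S$ lie within $\sqrt{2n}\,\sigma_1$ of their mean. They therefore span an interval of length at most $\Delta$, and no gap inside this interval is changed. Hence $x-x'$ is the same for all $x\in S$. The image $S'$ of $S$ thus has $\Cov[S']=\Cov[S]$, and $F(x)-\mu(S)=c(x')-\mu(S')$ for all $x\in S$.
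\end{proof}

\paragraph{Sample Complexity.}
We need a version of \cite[Proposition 1.1]{CSV17} that loses no constant factor. Like that proposition, it is proved by the barrier method of~\cite{BSS12}.

\begin{lemma}\label{lem:sample}
Let $0<\beta<1$, and take $g\ge C(d+\log(1/\delta))/\beta^3$ independent samples from a distribution with mean $\mu$ and covariance at most $\sigma^2I$. With probability at least $1-\delta$, some subset $S$ of the samples satisfies
\[
|S|\ge(1-\beta)g,\qquad\Cov[S]\preceq(1+\beta)\sigma^2I,\qquad\norm{\mu(S)-\mu}_2\le\sqrt\beta\,\sigma\;.
\]
\end{lemma}

\begin{proof}
Map the $i$-th sample $x_i$ to $y_i=(1,(x_i-\mu)/\sigma)\in\R^{d+1}$, so that $\E[y_iy_i^\top]\preceq I$. Let $b=\beta/10$, $s=1/(1-b)$ and $V_0=bgI$. Given $V_{i-1}\succ0$, let $W_i=V_{i-1}+sI$. If $y_i^\top W_i^{-1}y_i\le b$, accept $i$ and set $V_i=W_i-y_iy_i^\top\succ0$. Otherwise reject $i$ and set $V_i=W_i$.

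By the Sherman--Morrison formula, in both cases $\tr V_i^{-1}\le\tr W_i^{-1}+s\,y_i^\top W_i^{-2}y_i$. Since $\frac1{\lambda+s}+\frac{s}{(\lambda+s)^2}\le\frac1\lambda$ for $\lambda>0$,
\[
\E[\tr V_i^{-1}\mid y_1,\dots,y_{i-1}]\le\tr W_i^{-1}+s\tr W_i^{-2}\le\tr V_{i-1}^{-1}\;.
\]
Thus $\E[\tr W_i^{-1}]\le\tr V_0^{-1}=(d+1)/(bg)$. By Markov's inequality, each index is rejected with probability at most $(d+1)/(b^2g)\le b$. Since $V_g\succ0$, the set $J$ of accepted indices satisfies
\begin{equation}\label{eq:barrier}
\textstyle\sum_{i\in J}y_iy_i^\top\preceq(b+s)gI\;.
\end{equation}

Let $f$ be the largest size of any index set satisfying \eqref{eq:barrier}. We have shown that $\E[f]\ge(1-b)g$. Property \eqref{eq:barrier} passes to subsets, so changing one sample changes $f$ by at most $1$. By McDiarmid's inequality, $f\ge(1-2b)g$ except with probability $e^{-2b^2g}\le\delta$. The corresponding set $S$ satisfies $\E_S[yy^\top]\preceq\frac{b+s}{1-2b}I\preceq(1+\beta)I$. This gives the covariance bound. It also gives $1+\norm{\mu(S)-\mu}_2^2/\sigma^2=\norm{\E_S[y]}_2^2\le1+\beta$.
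\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $r_*=\sigma\sqrt{(1-\alpha)/\alpha}\ge\sigma$, let $\beta=\eps^2/100$, and let $\alpha'=(1-\beta)\alpha$. Then $1/\alpha'-1\le(1+3\beta)(1/\alpha-1)$. Let $S$ be the subset of the inliers given by Lemma~\ref{lem:sample}. Compute the map $F$ of Corollary~\ref{cor:nodiam}, running \textsc{Learn-Denoiser} with fraction $\alpha'$ and accuracy $\beta$. Allow each of these two steps failure probability $\delta/3$. If both succeed, then
\[
\E_S\norm{F(x)-\mu(S)}_2^2\le(1+21\beta)(1+3\beta)(1+\beta)r_*^2\le(1+0.3\eps)r_*^2\;.
\]
By Markov's inequality, at least an $\eps/2$ fraction of the points of $S$ satisfy
\[
\norm{F(x)-\mu(S)}_2\le\sqrt{(1+\eps)(1+0.3\eps)}\,r_*\le(1+0.65\eps)r_*\;.
\]
Draw $O(\log(1/\delta)/(\alpha\eps))$ uniform points of $T$. Except with probability $\delta/3$, one of them is such a point. Return the images of the drawn points under $F$, each computed to within $\eps\sigma_0/10$. Since $\norm{\mu(S)-\mu}_2\le\eps\sigma/10$, the error is at most $(1+\eps)r_*$. The total time is $\tO(nd+d^2/\alpha)$, which is $\tO(nd)$ because $n\ge d/\alpha$.
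\end{proof}

For the rest of this section, we work in the setting of Theorem~\ref{thm:denoise}.

\subsection{Basic Reweighting Step}\label{sec:step}

Let $p$ be the smallest odd integer with $p\ge1+\eps^{-1}\ln(d/\eps)$, and set
\[
k=1/\alpha\ge2,\qquad K=(1+\eps)^3k,\qquad\eta=\eps/(10p)\;.
\]
For $\lambda\ge0$, define
\[
P(\lambda)=\sum_{j=0}^p\lambda^j,\qquad h(\lambda)=\frac{\lambda^{p-1}}{P(\lambda)},\qquad z(\lambda)=\lambda h(\lambda),\qquad\phi(\lambda)=\int_0^\lambda h(t)\,dt\;.
\]
The function $z$ is our smooth substitute for $(1-1/\lambda)_+$.

\begin{claim}\label{clm:scalar}
The following hold for all $\lambda\ge0$.
\begin{enumerate}[(a)]
\item Both $h$ and $z$ take values in $[0,1]$, $z$ is nondecreasing, and $z(1)=1/(p+1)$. For $s\ge1$, we have $h(s\lambda)\le s^ph(\lambda)$ and $z(s\lambda)\le s^pz(\lambda)$. If $\lambda\le1-\eps$, then $z(\lambda)\le h(\lambda)\le\eps/d$.
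\item $(1-z(\lambda))^2\le2/(1+\lambda)$. If $\lambda>0$, then $h(\lambda)+(1-z(\lambda))^2\le1/\lambda$.
\item $h(\lambda)+z(\lambda)^2\le(1+2\eps)z(\lambda)+\eps/d$.
\end{enumerate}
\end{claim}

\begin{proof}
The case $\lambda=0$ is immediate, so assume $\lambda>0$. Part (a) holds because $P$ is increasing and at least $1$, because $1/z=\sum_{j=0}^p\lambda^{-j}$, and because $(1-\eps)^{p-1}\le\eps/d$.

For (b), note that $1-z=(1-1/P)/\lambda$. Hence $(1-z)^2\le1-z\le\min(1,1/\lambda)\le2/(1+\lambda)$, and $h+(1-z)^2\le z/\lambda+(1-z)/\lambda=1/\lambda$.

For (c), the same identity gives $h+z^2=z+h/P$. If $\lambda\le1-\eps$, then $h/P\le\eps/d$. Otherwise $\lambda P(\lambda)\ge(1-\eps)(1-(1-\eps)^{p+1})/\eps\ge1/(2\eps)$, and so $h/P=z/(\lambda P)\le2\eps z$.
\end{proof}

A \emph{penalty function} is a map $u\colon T\to(0,\infty)$. It determines the weights $w=1/u$ and the quantities
\begin{gather*}
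m=\E_T[w],\qquad\mu_w=\E_T[w(x)x]/m,\qquad\Gamma=\E_T[w(x)(x-\mu_w)(x-\mu_w)^\top],\\
A=z(\Gamma),\qquad H=h(\Gamma),\qquad\tau(x)=1/m+(x-\mu_w)^\top H(x-\mu_w),\\
Z=1+\tr A,\qquad\Psi(u)=\ln m+\tr\phi(\Gamma)\;.
\end{gather*}
Note that $\Gamma$ is not divided by $m$, and that $\E_T[w\tau]=1+\tr(H\Gamma)=Z$.

For speed, the algorithm works with approximations to $\tau$ and $A$. On a first reading, one may take $\tilde\tau=\tau$ and $\wh A=A$.

\begin{definition}[Valid pair]\label{def:valid}
A function $\tilde\tau$ on $T$ and a symmetric matrix $\wh A$ form a \emph{valid pair} for $u$ if
\[
\tau\le\tilde\tau\le(1+\eps)\tau,\qquad\norm{\wh A}_F^2\le\norm{A}_F^2+\eps Z,\qquad(I-\wh A)^2\preceq(I-A)^2+\eps(I+\Gamma)^{-1}\;.
\]
\end{definition}

\medskip\noindent
\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{BasicReweight}

Input: $T\subset\R^d$ and a penalty function $u$ on $T$
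\begin{enumerate}[1.]
\item Compute a valid pair $(\tilde\tau,\wh A)$ for $u$, as described in Section~\ref{sec:runtime}.
\item Let $c_u(x)=\mu_w+\wh A(x-\mu_w)$.
\item For each $x\in T$, let $u'(x)=(1-\eta)u(x)+\eta\min\{\tilde\tau(x)/K,\;2u(x)\}$.
\item Return $c_u$ and $u'$.
\end{enumerate}
\end{minipage}}
\medskip

We prove two properties of this step, assuming that the pair in Step 1 is valid. The first says that if $c_u$ has large risk on a subset, then the average penalty on that subset drops. It relies on the following bound on the location of the subset's mean.

\begin{claim}\label{clm:cs}
Let $S\subseteq T$ with $|S|\ge\alpha n$, and let $\nu=\mu(S)-\mu_w$. Then $\nu$ lies in the range of $\Gamma$, and $1/m+\nu^\top\Gamma^+\nu\le k\,\E_S[u]$.
\end{claim}

\begin{proof}
All weights are positive, so the range of $\Gamma$ contains every $x-\mu_w$, and hence $\nu$. Let $q=1/m+\nu^\top\Gamma^+\nu>0$ and $f(x)=1/m+\nu^\top\Gamma^+(x-\mu_w)$. Then $\E_S[f]=q$. Since $\E_T[w(x)(x-\mu_w)]=0$, we also have $\E_T[wf^2]=q$. By Cauchy--Schwarz,
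\[
q^2=\E_S[f]^2\le\E_S[u]\,\E_S[wf^2]\le\E_S[u]\cdot k\,\E_T[wf^2]=kq\,\E_S[u]\;.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:risk}
Let $S\subseteq T$ satisfy $|S|\ge\alpha n$ and $\Cov[S]\preceq vI$. Let $\rho=\E_S\norm{c_u(x)-\mu(S)}_2^2$, let $Y=(1+3\eps)Z-1\ge0$, and let $\kappa=(1+\eps)\eta/K$. Then
\[
\E_S[u']\le(1-\eta\eps/2)\,\E_S[u]+\kappa\,(vY-\rho)\;.
\]
\end{lemma}

\begin{proof}
With $\nu$ as above, $c_u(x)-\mu(S)=\wh A(x-\mu(S))-(I-\wh A)\nu$. Therefore
\[
\rho+\E_S[\tau]=\tr\bigl((H+\wh A^2)\Cov[S]\bigr)+\Bigl(1/m+\nu^\top\bigl(H+(I-\wh A)^2\bigr)\nu\Bigr).
\]
By validity and Claim~\ref{clm:scalar}(c), the first term is at most
\[
v\bigl(\tr(H+A^2)+\eps Z\bigr)\le v\bigl((1+2\eps)(Z-1)+\eps+\eps Z\bigr)\le vY\;.
\]
By validity, Claim~\ref{clm:scalar}(b) and Claim~\ref{clm:cs}, the second term is at most
\[
1/m+(1+\eps)\nu^\top\Gamma^+\nu\le(1+\eps)k\,\E_S[u]\;.
\]
Hence $\E_S[\tau]\le(1+\eps)k\,\E_S[u]+vY-\rho$. The lemma follows because $u'\le(1-\eta)u+\kappa\tau$ pointwise and $\kappa(1+\eps)k=\eta/(1+\eps)\le\eta(1-\eps/2)$.
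\end{proof}

The second property says that the potential drops whenever $Z$ is noticeably larger than $K$.

\begin{lemma}\label{lem:potential}
The new penalty function satisfies $\Psi(u')\le\Psi(u)+\eta\,(K-(1-\eps)Z)$.
\end{lemma}

The idea is as follows. Let $y=w\tau/K$. Apart from the clipping in Step 3, each weight is multiplied by about $1+\eta(1-y)$. The gradient of $\Psi$ with respect to $w$ is $\tau$, so $\Psi$ changes by about $\eta K\,\E_T[y(1-y)]$. This is at most $\eta K\,\E_T[1-y]=\eta(K-Z)$. The formal proof accounts for the clipping and the second-order terms.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $\ell=\min\{w\tilde\tau/K,2\}\in[0,2]$, so that $u'=u\,(1+\eta(\ell-1))$. The new weights are $w'=w(1+e)$, where
\[
|e|\le2\eta\qquad\text{and}\qquad e\le\eta(1-\ell)+2\eta^2\;.
\]
Let $m'$ and $\Gamma'$ be the quantities associated with $u'$. By concavity, $\ln m'\le\ln m+\E_T[we]/m$.

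Let $E=\E_T[w(x)e(x)(x-\mu_w)(x-\mu_w)^\top]$, so that $-2\eta\Gamma\preceq E\preceq2\eta\Gamma$. Recentering at the new weighted mean can only decrease the weighted second moment, so $\Gamma'\preceq\Gamma+E$. Since $\phi$ is nondecreasing, $\tr\phi(\Gamma')\le f(1)$, where $f(s)=\tr\phi(\Gamma+sE)$.

We now bound $f''$ on $[0,1]$. The matrix $E$ vanishes on the kernel of $\Gamma$, so we may restrict to the range of $\Gamma$, on which $\Gamma_s=\Gamma+sE$ is positive definite. Let $\lambda_i\ge\lambda_j$ be eigenvalues of $\Gamma_s$. By Claim~\ref{clm:scalar}(a) and Bernoulli's inequality,
\[
h(\lambda_j)\ge(\lambda_j/\lambda_i)^p\,h(\lambda_i)\ge\Bigl(1-p\,\frac{\lambda_i-\lambda_j}{\lambda_i}\Bigr)h(\lambda_i)\;.
\]
It follows, by continuity if $\lambda_i=\lambda_j$, that
\[
\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}\le\frac{p\,z(\lambda_i)}{\lambda_i^2}\le\frac{p\,(z(\lambda_i)+z(\lambda_j))}{\lambda_i\lambda_j}\;.
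\]
The matrix $\bar E=\Gamma_s^{-1/2}E\,\Gamma_s^{-1/2}$ has spectral norm at most $2\eta/(1-2\eta)$. Since $\Gamma_s\preceq(1+2\eta)\Gamma$, Claim~\ref{clm:scalar}(a) gives $\tr z(\Gamma_s)\le(1+2\eta)^p\tr A$. By Fact~\ref{fact:dk},
\[
f''(s)\le2p\sum_iz(\lambda_i)(\bar E^2)_{ii}\le2p\cdot\frac{4\eta^2(1+2\eta)^p}{(1-2\eta)^2}\,\tr A\le16p\eta^2Z\;.
\]
Thus $f(1)\le f(0)+\tr(HE)+8p\eta^2Z$. Since $\E_T[we]/m+\tr(HE)=\E_T[w\tau e]$, we obtain
\[
\Psi(u')-\Psi(u)\le\E_T[w\tau e]+8p\eta^2Z\le\eta\,\E_T[w\tau(1-\ell)]+(8p+2)\eta^2Z\;.
\]
The last term is at most $\eta\eps Z$. For the first term, let $y=w\tau/K\ge0$, so that $\ell\ge\min(y,2)$. We have $y(1-\min(y,2))\le1-y$. Indeed, for $y\le2$ this reads $(1-y)^2\ge0$, and for $y>2$ it reads $-y\le1-y$. Hence $\E_T[w\tau(1-\ell)]\le K\,\E_T[1-y]=K-Z$, as required.
\end{proof}

\subsection{Main Algorithm}\label{sec:main}

The main algorithm starts from a large uniform penalty. It waits until the effect of this choice has decayed, and then averages the maps it obtains.

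\medskip\noindent
\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Learn-Denoiser}

Input: $T\subset\R^d$ and the parameters $\alpha,\eps,\delta,\sigma_0,R$
\begin{enumerate}[1.]
\item Let $N_0=\bigl\lceil\frac{2}{\eta\eps}\ln\frac{KR^2}{\eta\sigma_0^2}\bigr\rceil$ and $N=\lceil N_0/\eps\rceil$. Let $u_0(x)=R^2$ for all $x\in T$.
\item For $t=0,\dots,N-1$, let $(c_t,u_{t+1})$ be the output of \textsc{BasicReweight}$(T,u_t)$.
\item Return $c=\frac1{N-N_0}\sum_{t=N_0}^{N-1}c_t$.
\end{enumerate}
\end{minipage}}
\medskip

Note that $N=\tO(1)$. A subscript $t$ will indicate a quantity associated with $u_t$. We first show that $Z_t$ is at most about $K$ on average.

\begin{lemma}\label{lem:Z}
Suppose that iterations $0,\dots,t-1$ use valid pairs. Then $2^{-t}R^2\le u_t\le R^2$ and
\[
\sum_{s=0}^tZ_s\le(t+1)\,\frac{K+\eps}{1-\eps}\;.
\]
\end{lemma}

\begin{proof}
The statement depends only on $u_0,\dots,u_t$. We may therefore suppose that iteration $t$ also uses a valid pair, for instance the exact one. The lower bound on $u_t$ follows from $u_{s+1}\ge(1-\eta)u_s$.

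Suppose that $u_s\le R^2$. Then $1/m_s\le R^2$. The weighted mean lies in the convex hull of $T$ and $h\le1$, so $\tau_s\le R^2+R^2/4$. Since $K\ge2$, we get $\tilde\tau_s/K\le R^2$, and hence $u_{s+1}\le R^2$. By induction, this holds for all $s\le t$. In particular, $\Psi(u_{t+1})\ge\ln m_{t+1}\ge-\ln R^2$.

Initially $\tr\Gamma_0\le1/4$. Since $\phi(\lambda)\le\lambda^p/p$ and $p\ge1/\eps\ge100$, we have $\tr\phi(\Gamma_0)\le4^{-p}/p\le\eta\eps$. Thus $\Psi(u_0)\le-\ln R^2+\eta\eps$. Summing Lemma~\ref{lem:potential} over $s=0,\dots,t$ gives $(1-\eps)\sum_{s\le t}Z_s\le(t+1)K+\eps$.
\end{proof}

We can now telescope Lemma~\ref{lem:risk}.

\begin{lemma}\label{lem:correct}
If all iterations use valid pairs, then $c$ satisfies \eqref{eq:denoise} for every $S\subseteq T$ with $|S|\ge\alpha n$.
\end{lemma}

\begin{proof}
Fix $S$. Let $v=\max\{\norm{\Cov[S]}_2,\sigma_0^2\}$ and $U_t=\E_S[u_t]$, and define $\rho_t$, $Y_t$ and $\kappa$ as in Lemma~\ref{lem:risk}. For $t<N_0$, we apply that lemma and drop the term $-\rho_t$. Since $Y_t\ge0$, the choice of $N_0$ gives
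\[
U_{N_0}\le(1-\eta\eps/2)^{N_0}R^2+\kappa v\sum_{t<N_0}Y_t\le\kappa\sigma_0^2+\kappa v\sum_{t<N_0}Y_t\;.
\]
For $t\ge N_0$, the lemma gives $U_{t+1}\le U_t+\kappa(vY_t-\rho_t)$. We sum these inequalities and use $U_N\ge0$ and $\sigma_0^2\le v$ to get
\[
\sum_{t=N_0}^{N-1}\rho_t\le v\Bigl(1+\sum_{t=0}^{N-1}Y_t\Bigr).
\]
By Lemma~\ref{lem:Z} and $\eps\le1/100$,
\[
\frac1N\sum_{t<N}Y_t\le\frac{(1+3\eps)(1+\eps)^4}{1-\eps}\,k-1\le k-1+9\eps k\;.
\]
We also have $N-N_0\ge(1-\eps)N$, $1/N\le\eps$ and $k\le2(k-1)$. By convexity of the squared norm,
\[
\E_S\norm{c(x)-\mu(S)}_2^2\le\frac1{N-N_0}\sum_{t=N_0}^{N-1}\rho_t\le\frac{1+19\eps}{1-\eps}(k-1)v\le(1+21\eps)(k-1)v\;.\qedhere
\]
\end{proof}

With exact pairs, this proves part (i) of Theorem~\ref{thm:denoise} by a deterministic algorithm that performs $N$ eigendecompositions. It remains to make each iteration fast.

\subsection{Runtime Analysis}\label{sec:runtime}

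Let $r=\min\{d,\lceil2(p+1)KN\rceil\}=\tO(1/\alpha)$ and $G_t=I+\Gamma_t$. A \emph{preconditioner} for iteration $t$ is a matrix $M_t=I+WW^\top$ with $W\in\R^{d\times r}$ and $M_t\asymp G_t$. We store it through the SVD of $W$, so that $M_t^{-1/2}$ can be applied in time $O(dr)$. We set $M_{-1}=I$.

\begin{lemma}\label{lem:fast}
Let $t<N$. Suppose that all earlier iterations used valid pairs and that $M_{t-1}$ is available. In time $\tO(nd+d^2/\alpha)$, with probability at least $1-\delta/N$, we can compute a preconditioner $M_t$ and a valid pair $(\tilde\tau,\wh A)$ for $u_t$. The matrix $\wh A$ is represented so that, for every $y$, the vector $\wh Ay$ can be computed to within $\zeta\norm y_2$ in time $\tO(d^2\log(1/\zeta))$.
\end{lemma}

\begin{proof}
We drop the subscript $t$ where possible, and we give each of the $O(1)$ random events below failure probability $\delta/(CN)$. Let $X$ be the $n\times d$ matrix with rows $a_x=\sqrt{w(x)/n}\,(x-\mu_w)$, so that $\Gamma=X^\top X$. The case $X=0$ is trivial, so assume $X\ne0$.

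For every $y$, we have $y^\top\Gamma y=\min_{b\in\R}\E_T[w(x)(y\cdot x-b)^2]$. One iteration changes each weight by a factor in $[1-2\eta,1+2\eta]$, so $G_t\asymp G_{t-1}$. Hence $M_{t-1}\asymp G$. This also holds for $t=0$, because $\Gamma_0\preceq I$.

\medskip\noindent\emph{Step 1: Row sampling.}
Let $\xi=\eps/(16p^2)$. Using Fact~\ref{fact:jl} with vectors drawn from $N(0,M_{t-1}^{-1})$, we estimate all the numbers $a_x^\top G^{-1}a_x$ within a constant factor in time $\tO(nd)$. These numbers sum to $\tr(G^{-1}\Gamma)\le d$. Let $\pi$ be the distribution on $T$ proportional to the estimates. Then $\norm{G^{-1/2}a_x}_2^2/\pi_x=O(d)$ whenever $a_x\neq0$.

Draw $s=\lceil Cd\xi^{-2}\log(CdN/\delta)\rceil=\tO(d)$ points from $\pi$. Let $\wh X$ have the corresponding rows $a_x/\sqrt{s\pi_x}$, and let $\wh\Gamma=\wh X^\top\wh X$. By Fact~\ref{fact:bern},
\begin{equation}\label{eq:sparsify}
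-\xi G\preceq\wh\Gamma-\Gamma\preceq\xi G\;.
\end{equation}
In particular, the sorted eigenvalues of $\wh\Gamma$ and $\Gamma$ satisfy $\wh\lambda_i\le\lambda_i+\xi(1+\lambda_i)$.

\medskip\noindent\emph{Step 2: The new preconditioner.}
If $r=d$, take $M_t=I+\wh\Gamma$. Now suppose that $r<d$. Lemma~\ref{lem:Z} gives $\tr A\le2KN$, and each eigenvalue of $\Gamma$ that is at least $1$ contributes at least $1/(p+1)$ to $\tr A$. Hence $\lambda_{r+1}<1$ and $\wh\lambda_{r+1}\le2$. Apply Fact~\ref{fact:svd} to $\wh X$, and let $W=\wh X^\top Q$. Then
\[
0\preceq\wh\Gamma-WW^\top=\wh X^\top(I-QQ^\top)\wh X\preceq32I\;.
\]
In both cases $M_t\preceq I+\wh\Gamma\preceq33M_t$, so $M_t\asymp G$ by \eqref{eq:sparsify}. These constants do not depend on the quality of $M_{t-1}$, so they do not accumulate over the iterations. The cost of this step is $\tO(sdr)=\tO(d^2/\alpha)$.

\medskip\noindent\emph{Step 3: Rational functions of $\Gamma$ and $\wh\Gamma$.}
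The roots of $P$ are the $(p+1)$-st roots of unity $\omega\ne1$, and $|P'(\omega)|=(p+1)/|\omega-1|$. For $0\le j\le p$, partial fractions therefore give
\begin{equation}\label{eq:partial}
\frac{\lambda^j}{P(\lambda)}=\mathbf 1[j=p]+\sum_\omega\frac{b_{j,\omega}}{\lambda-\omega},\qquad\text{where }\sum_\omega|b_{j,\omega}|\le2\;.
\end{equation}
For $\omega=e^{i\theta}$ and $\lambda\ge0$, we have $|\lambda-\omega|^2=(1-\lambda)^2+4\lambda\sin^2(\theta/2)\ge(1+\lambda)^2\sin^2(\theta/2)$. Every root of $P$ has $|\sin(\theta/2)|\ge\sin(\pi/(p+1))\ge1/p$. So the singular values of $G^{-1/2}(\Gamma-\omega I)G^{-1/2}$ lie in $[1/p,1]$. By \eqref{eq:sparsify}, those of $G^{-1/2}(\wh\Gamma-\omega I)G^{-1/2}$ lie in $[1/(2p),2]$. Thus
\begin{equation}\label{eq:resolvent}
\norm{G^{1/2}(\Gamma-\omega I)^{-1}G^{1/2}}_2\le p,\qquad\norm{G^{1/2}(\wh\Gamma-\omega I)^{-1}G^{1/2}}_2\le2p\;.
\end{equation}

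Let $\Lambda\in\{\Gamma,\wh\Gamma\}$ and $V=M_t^{-1/2}(\Lambda-\omega I)M_t^{-1/2}$. Since $M_t\asymp G$, the singular values of $V$ lie between $\Omega(1/p)$ and $O(1)$. For a small constant $a>0$, the series $V^{-1}=a\sum_{i\ge0}(I-aV^*V)^iV^*$ therefore reaches accuracy $\zeta$ after $O(p^2\log(p/\zeta))$ terms. Moreover, $(\Lambda-\omega I)^{-1}=M_t^{-1/2}V^{-1}M_t^{-1/2}$ and $\norm{M_t^{-1/2}}_2\le1$.

By \eqref{eq:partial}, we can thus compute $\Lambda^jP(\Lambda)^{-1}y$ to within $\zeta\norm y_2$ using $\tO(\log(1/\zeta))$ multiplications by $\Lambda$ and by $M_t^{-1/2}$. A multiplication by $\Gamma$ costs $O(nd)$. A multiplication by $\wh\Gamma$ or by $M_t^{-1/2}$ costs $\tO(d^2)$.

\medskip\noindent\emph{Step 4: The matrix $\wh A$.}
We take $\wh A=z(\wh\Gamma)$, represented by $\wh X$ and $M_t$. By Step 3, it can be applied in the stated time. We check the two matrix conditions of Definition~\ref{def:valid}.

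If $\lambda_i\ge1/2$, then $\wh\lambda_i\le(1+3\xi)\lambda_i$, and Claim~\ref{clm:scalar}(a) gives $z(\wh\lambda_i)^2\le(1+3\xi)^{2p}z(\lambda_i)^2\le(1+\eps)z(\lambda_i)^2$. If $\lambda_i<1/2$, then $\wh\lambda_i\le1-\eps$, and so $z(\wh\lambda_i)^2\le\eps/d$. Since $\norm A_F^2\le\tr A$, summing over $i$ gives
\[
\norm{\wh A}_F^2\le(1+\eps)\norm A_F^2+\eps\le\norm A_F^2+\eps Z\;.
\]

Next, \eqref{eq:partial} and the resolvent identity give
\[
\wh A-A=\sum_\omega b_{p,\omega}(\wh\Gamma-\omega I)^{-1}(\Gamma-\wh\Gamma)(\Gamma-\omega I)^{-1}\;.
\]
By \eqref{eq:sparsify} and \eqref{eq:resolvent}, $\norm{G^{1/2}(\wh A-A)G^{1/2}}_2\le4p^2\xi=\eps/4$. As $G\succeq I$, every $y$ satisfies $\norm{(\wh A-A)y}_2\le(\eps/4)\norm{G^{-1/2}y}_2$. Claim~\ref{clm:scalar}(b) gives $\norm{(I-A)y}_2\le\sqrt2\,\norm{G^{-1/2}y}_2$. Hence
\[
\norm{(I-\wh A)y}_2^2\le\norm{(I-A)y}_2^2+\Bigl(\frac{\eps}{\sqrt2}+\frac{\eps^2}{16}\Bigr)y^\top G^{-1}y\le\norm{(I-A)y}_2^2+\eps\,y^\top G^{-1}y\;.
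\]

\medskip\noindent\emph{Step 5: The scores.}
Write $p=2q+1$. Then $P(\lambda)=(1+\lambda)\sum_{j=0}^q\lambda^{2j}$, and so
\[
h(\lambda)=\frac{\lambda^{2q}P(\lambda)}{P(\lambda)^2}=(1+\lambda)\sum_{j=q}^{2q}\Bigl(\frac{\lambda^j}{P(\lambda)}\Bigr)^2.
\]
Let $f_j\in\R^d$ and $f_j'\in\R^n$ be independent standard Gaussian vectors. Each $f_j+X^\top f_j'$ has covariance $G$, so
\[
g=\sum_{j=q}^{2q}\Gamma^jP(\Gamma)^{-1}(f_j+X^\top f_j')
\]
has distribution $N(0,H)$. Take $s'=O(\eps^{-2}\log(nN/\delta))$ independent copies $g_1,\dots,g_{s'}$. By Fact~\ref{fact:jl},
\[
\tau^\circ(x):=\frac1m+\frac1{s'}\sum_i\bigl(g_i\cdot(x-\mu_w)\bigr)^2\in(1\pm\eps/10)\,\tau(x)\qquad\text{for all }x\in T\;.
\]

We compute each $g_i$ to within $\eps2^{-N}/100$ by Step 3. Lemma~\ref{lem:Z} gives $\tr G\le d+2^N$, so by Markov's inequality all the vectors $f_j+X^\top f_j'$ have norm at most $e^{\tO(1)}$. The required value of $\log(1/\zeta)$ is therefore $\tO(1)$, and the total cost is $\tO(nd+d^2)$.

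Since $\norm{x-\mu_w}_2\le R$ and $\tau(x)\ge1/m\ge2^{-N}R^2$, the numerical errors change $\sqrt{\tau^\circ(x)}$ by at most $\eps\sqrt{\tau(x)}/100$. The computed values thus lie in $(1\pm\eps/4)\tau(x)$. Multiplying them by $1+\eps/2$ gives a function $\tilde\tau$ with $\tau\le\tilde\tau\le(1+\eps)\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
By Lemma~\ref{lem:fast}, induction and a union bound, all $N=\tO(1)$ iterations use valid pairs with probability at least $1-\delta$. The total time is $\tO(nd+d^2/\alpha)$. Lemma~\ref{lem:correct} gives (i). For (ii), we store the weighted mean and the representation of $\wh A_t$ for every $t$. The matrix $B$ is an average of the symmetric matrices $\wh A_t$, and every $x\in T$ is within $R$ of each weighted mean. So (ii) follows from the last sentence of Lemma~\ref{lem:fast}.
\end{proof}

\section{Conclusions}\label{sec:conc}

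We have shown that $\sigma\sqrt{(1-\alpha)/\alpha}$ is the exact error threshold for list-decodable mean estimation with dimension-free lists, and that it can be approached in nearly-linear time. We have also found the optimal order of the error for every list size.

Two questions remain. First, can the list size in Theorem~\ref{thm:sharp} be made $O(1/\alpha)$ with a constant that depends on neither $\eps$ nor $\delta$? Our dependence on these parameters comes only from the last step, which applies Markov's inequality and samples points at random. Second, what is the exact optimal error for a given $L$? Theorems~\ref{thm:everyL} and~\ref{thm:lower} determine it only up to a constant factor.

\appendix

\section{Reduction to a Prescribed List Size}\label{app:list}

After denoising, all but an $O(\gamma)$ fraction of the inliers lie in a ball of radius $O(\sigma/\sqrt{\alpha\gamma})$. We can therefore use the standard method of greedily choosing disjoint heavy balls, as in~\cite{CSV17}. We process the balls in order of radius, so that $\sigma$ need not be known.

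\begin{proof}[Proof of Theorem~\ref{thm:everyL}]
We give each random step failure probability $\delta/5$. Let $S$ be the set from Lemma~\ref{lem:sample} with $\beta=\gamma/4$. Let $F$ be the map from Corollary~\ref{cor:nodiam}, computed with fraction $3\alpha/4$ and accuracy $1/100$. Then $\E_S\norm{F(x)-\mu(S)}_2^2\le4\sigma^2/\alpha$. Define
\[
\varrho=4\sigma/\sqrt{\alpha\gamma}\ge\sigma,\qquad S_0=\{x\in S:\norm{F(x)-\mu(S)}_2\le\varrho\}\;.
\]
By Markov's inequality, $|S_0|\ge(1-\gamma/4)^2\alpha n$. This is at least $\alpha n/2$, and it is strictly greater than $(1-\gamma)\alpha n=n/(L+1)$.

Let $\Pi$ be a normalized Gaussian matrix with $O(\log(n/\delta))$ rows. By Fact~\ref{fact:jl}, it preserves all distances within $F(T)$ up to a factor of $2$. For any fixed $x_1\in T$,
\[
\Pi F(x)=\Pi c(x_1')+(\Pi B)(x'-x_1')+\Pi(x-x')\;.
\]
Since $B$ is symmetric, $\Pi B$ is obtained by applying $B$ to the rows of $\Pi$. Since $\norm{x'-x_1'}_2\le R$, Theorem~\ref{thm:denoise}(ii) lets us compute vectors $y_x$ with $\norm{y_x-\Pi F(x)}_2\le\sigma_0$ for all $x\in T$, in total time $\tO(nd)$.

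Draw a set $J$ of $O(\log(1/\delta)/\alpha)$ uniform points of $T$. Except with probability $\delta/5$, it contains some $x_*\in S_0$. For each $x\in J$, let $\mathcal N_x$ consist of the $\lfloor n/(L+1)\rfloor+1$ points of $T$ whose $y$-vectors are nearest to $y_x$, and let $r_x$ be the largest of these distances. Scan $J$ in nondecreasing order of $r_x$, and select $x$ if $\mathcal N_x$ is disjoint from the sets of all previously selected points. Return $F(x)$, computed to within $\sigma_0$, for every selected $x$. This takes time $\tO(n/\alpha+d^2/\alpha)$, and $d^2/\alpha\le nd$.

The selected sets are disjoint and each has more than $n/(L+1)$ elements, so at most $L$ points are selected. Every point of $S_0$ has its $y$-vector within $4\varrho+2\sigma_0\le6\varrho$ of $y_{x_*}$, so $r_{x_*}\le6\varrho$. Some selected $x$, possibly $x_*$ itself, satisfies $r_x\le r_{x_*}$ and $\mathcal N_x\cap\mathcal N_{x_*}\ne\emptyset$. For this $x$ we have $\norm{y_x-y_{x_*}}_2\le12\varrho$, and hence $\norm{F(x)-F(x_*)}_2\le28\varrho$. The corresponding output is within $31\varrho$ of $\mu$. Since $\alpha\gamma=\alpha-1/(L+1)$, the theorem follows.
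\end{proof}

\section{Lower Bounds}\label{app:lower}

We follow the method of~\cite{DKS18}, which constructs one distribution that contains many possible inlier distributions. In part (i), our contribution is only to track the constant.

\begin{lemma}\label{lem:indist}
Let $\alpha<a<1$. Let $\mathcal Q,D_1,\dots,D_q$ be distributions such that $\mathcal Q\ge aD_i$ as measures and each $D_i$ has covariance at most $\sigma^2I$. Suppose that every closed ball of radius $\varrho$ contains at most $j$ of the means of the $D_i$. Then, for any algorithm that returns at most $L$ vectors, there is an instance on which its error is at most $\varrho$ with probability at most $jL/q+e^{-2(a-\alpha)^2n}$.
\end{lemma}

\begin{proof}
Run the algorithm on $n$ independent samples from $\mathcal Q$. Its list is within $\varrho$ of at most $jL$ of the means. So for some $i$, it is within $\varrho$ of the mean of $D_i$ with probability at most $jL/q$.

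Write $\mathcal Q=aD_i+(1-a)E_i$, and let the inliers come from $D_i$. The adversary draws $g\sim\mathrm{Bin}(n,a)$. If $g\ge\lceil\alpha n\rceil$, it adds $g-\lceil\alpha n\rceil$ samples from $D_i$ and $n-g$ samples from $E_i$. Otherwise it adds arbitrary points. By Hoeffding's inequality, the second case has probability at most $e^{-2(a-\alpha)^2n}$. This bounds the total variation distance between $T$ and a multiset of $n$ independent samples from $\mathcal Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Choose $a>\alpha$, depending only on $\alpha$ and $\eps$, with $(1-a)/a\ge(1-\eps)(1-\alpha)/\alpha$. Let $\chi\in\{0,1\}^d$ have independent Bernoulli$(a)$ coordinates. Let $\mathcal Q$ be the law of $\sigma(\chi-a\mathbf1)/\sqrt{a(1-a)}$, and let $D_i$ be the law of the same vector conditioned on $\chi_i=1$. Then $\mathcal Q\ge aD_i$. The covariance of $D_i$ is at most $\sigma^2I$, and its mean is $\Delta e_i$, where $\Delta^2=\sigma^2(1-a)/a$.

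The average squared distance from any point to $j$ of these means is at least $(1-1/j)\Delta^2$. The radius $\varrho=(1-\eps)\sigma\sqrt{(1-\alpha)/\alpha}$ satisfies $\varrho^2\le(1-\eps)\Delta^2$. So a ball of radius $\varrho$ contains at most $1/\eps$ of the means, and Lemma~\ref{lem:indist} applies with $q=d$.

(ii) Let $q=L+1\ge3$ and $\theta=\alpha-1/q>0$. First suppose that $q\alpha\ge3/2$. Then $\alpha\le3\theta$, so
\[
\tfrac12\sigma\sqrt{(1-\alpha)/\alpha}\ge\sigma/\sqrt{24\theta}\ge\sigma/(6\sqrt\theta)\;.
\]
Part (i) with $\eps=1/2$ bounds the success probability by $1/4+o(1)$, which suffices.

Now suppose that $q\alpha<3/2$. Choose $a>\alpha$ with $qa<3/2$ and $a-1/q\le2\theta$, and let $b=qa-1\in(0,1/2)$. Let $J\subseteq\{1,\dots,q\}$ be a uniformly random pair with probability $b$, and a uniformly random singleton otherwise. Then $\Pr[i\in J]=(1+b)/q=a$. Conditioned on $i\in J$, the indicator vector $\mathbf1_J$ equals $e_i+e_j$ with probability
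\[
\pi=\frac{2b}{(q-1)(1+b)}
\]
for each $j\ne i$, and it equals $e_i$ otherwise. Its conditional covariance is therefore at most $\pi I$, and its conditional mean is $(1-\pi)e_i+\pi\sum_{j\le q}e_j$.

Let $\mathcal Q$ be the law of $\sigma\mathbf1_J/\sqrt\pi$, and let $D_i$ be its law conditioned on $i\in J$. Any two of the means are at distance $\sigma(1-\pi)\sqrt{2/\pi}$. Since $\pi\le1/3$ and $\pi\le3b/q\le6\theta$, half of this distance is at least $\sigma/\sqrt{27\theta}>\sigma/(6\sqrt\theta)$. Lemma~\ref{lem:indist} with $j=1$ bounds the success probability by $L/(L+1)+o(1)$.
\end{proof}

\end{document}
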